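# MAGMA: Mean-Square Approximation of All Wasserstein Shapley Values in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distance to a validation set measures the utility of training data without reference to a learning algorithm. Dividing this utility by the Shapley value has been considered too expensive, so LAVA and its successors score points by a gradient of the distance instead.

We show that game-theoretic values can be approximated in almost the time needed to read the cost matrix. For $N$ training points, $M$ validation points, unregularized transport and arbitrary costs in $[0,1]$, our results are as follows. **(1)** All $N$ Shapley values, or all Banzhaf values, can be estimated with root-mean-square error $\varepsilon/N$ in expected time $\varepsilon^{-6}NM$, up to subpolynomial factors. The same accuracy for every individual point takes $\varepsilon^{-4}N^{3/2}M$. Stratified sampling takes $\varepsilon^{-2}N^2M$. **(2)** The root-mean-square result extends to the class-wise distance with label costs recomputed for each coalition, with overhead polynomial in $1/\varepsilon$ and the number of labels. **(3)** For $M=2N$ and small constant $\varepsilon$, the time $NM$ is optimal. In contrast, exact leave-one-out values for $M=N$ need essentially cubic time under the all-pairs shortest paths hypothesis.

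## 1 Introduction

Anyone who buys, prices or filters training data needs to know what each point contributes. The usual answer has two parts: a *utility* $U(S)$ for each subset $S$ of the training set, and a rule for dividing it among the points. The standard rules come from cooperative game theory. They include the Shapley value (Ghorbani & Zou, 2019; Jia et al., 2019a), the Banzhaf value (Wang & Jia, 2023) and Beta Shapley (Kwon & Zou, 2022).

Just et al. (2023) changed both parts in their framework LAVA. They took the utility from an optimal transport (OT) distance to the validation set, which removes the learning algorithm from the problem. They then set the game-theoretic rules aside as too costly, since these involve many subsets. Their substitute is the calibrated gradient of the distance, which one OT solve provides.

This substitution can lose all the information. On some instances every calibrated gradient is zero, in every coalition, although half of the points produce the entire utility (Theorem 5). The direct alternative is to sample marginal contributions, which takes at least $N$ OT solves. It is therefore natural to ask whether the game-theoretic values can be had at nearly the asymptotic cost of the gradient.

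We show that they can, in root-mean-square error, with an algorithm that reads **ma**rginal **g**ains from a **ma**rket (MAGMA). Our contributions are the following.

**All values in almost-linear time.** At fixed accuracy, the algorithm saves a factor $N^{1-o(1)}$ over sampling. It saves $N^{1/2-o(1)}$ if the guarantee must hold for every point. The costs need only be bounded. We assume nothing about dimension, smoothness, the data distribution or uniqueness of the dual solution.

**The full class-wise utility.** In LAVA's distance, a point also affects the ground cost through the distribution of its class. The calibrated gradient holds that cost fixed. Our root-mean-square guarantee includes this second effect, and remains almost linear for a bounded number of labels.

**Lower bounds.** A constant fraction of the cost matrix must be read when $M=2N$. We also identify exact leave-one-out (LOO) distances with sums of shortest-path lengths. This gives a conditional cubic lower bound for computing them.

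## 2 Game-Theoretic Values under the Transport Utility

### 2.1 Utility and Semivalues

**Utility.** Let $c_{ij}\in[0,1]$ be the cost between training point $i\in[N]$ and validation point $j\in[M]$. For nonempty $S\subseteq[N]$, let $W(S)$ be the OT cost between the uniform measures on $S$ and on $[M]$. Put $U(S)=1-W(S)$ and $U(\emptyset)=0$. Adding a point to $S$ moves a mass of $1/(|S|+1)$, so
$$|U(S+i)-U(S)|\le \frac1{|S|+1}.\tag{1}$$

**Semivalues.** For a game $G$ and $0\le k<N$, let $\Delta_k[G](i)$ be the mean of $G(S+i)-G(S)$ over the $k$-subsets $S$ of $[N]\setminus\{i\}$. A probability vector $w=(w_0,\dots,w_{N-1})$ defines the semivalue
$$\phi=\sum_k w_k\,\Delta_k[U].$$
Two numbers describe $w$:
$$L=\sum_k\frac{w_k}{k+1},\qquad \kappa=\frac1L\sum_k\frac{w_k}{k+1}\cdot\frac N{N-k}.$$
By (1), $|\phi_i|\le L$, so $L$ is the natural unit of error. The Shapley value has $w_k=1/N$ and $L\le(1+\ln N)/N$. The Banzhaf value has binomial weights and $L\le 2/N$.

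The number $\kappa$ measures the weight on nearly complete coalitions. Since
$$\frac N{(k+1)(N-k)}\le\frac1{k+1}+\frac1{N-k},$$
we have $\kappa\le2$ whenever $w_k\ge w_{N-1-k}$ for all $k\le (N-1)/2$. This covers Shapley, Banzhaf, and the Beta Shapley values that favor small coalitions. LOO has $\kappa=N$.

### 2.2 All Values at Nearly the Cost of One Transport Problem

Write $\|x\|^2=\frac1N\sum_i x_i^2$. The notation $\widehat O$ hides a factor $(NM/\varepsilon)^{o(1)}$.

**Theorem 1.** *For every cost matrix in $[0,1]^{N\times M}$, every semivalue and every $\varepsilon\in(0,1)$, a randomized algorithm returns $\widehat\phi$ with either of the following guarantees.*

*(a) $\mathbb E\|\widehat\phi-\phi\|^2\le\varepsilon^2L^2$, in expected time $\widehat O(\kappa\,\varepsilon^{-6}NM)$.*

*(b) $\mathbb E(\widehat\phi_i-\phi_i)^2\le\varepsilon^2L^2$ for every $i$, in expected time $\widehat O(\kappa\,\varepsilon^{-4}N^{3/2}M)$.*

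All proofs are in Appendix A. For Shapley and Banzhaf values, replacing $\varepsilon$ by $\varepsilon/(NL)$ gives error $\varepsilon/N$ at a polylogarithmic extra cost. In (b), the coordinatewise median of $O(\log N)$ runs has error $O(\varepsilon L)$ at all points simultaneously, with high probability.

Theorem 1 applies to LAVA's cost when that cost is computed once from the full datasets. One can also recompute it for each coalition, following the dataset distance of Alvarez-Melis & Fusi (2020). Suppose each dataset has at most $V$ labels and the feature distances $d_{ij}$ lie in $[0,1]$. Let $\Theta_{yz}(S)$ be the OT cost, for $d$, between the points of $S$ with label $y$ and the validation points with label $z$. For a label weight $\alpha\in[0,1]$, define $U^{\rm cw}(S)$ as above with the cost
$$c^S_{ij}=(1-\alpha)\,d_{ij}+\alpha\,\Theta_{y_iz_j}(S).$$

**Theorem 2.** *Every semivalue $\phi$ of $U^{\rm cw}$ can be estimated with $\mathbb E\|\widehat\phi-\phi\|^2\le\varepsilon^2L^2$ in expected time $\widehat O\big(\kappa\,(V/\varepsilon)^{O(1)}NM\big)$.*

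## 3 Efficient Estimation of Marginal Gains

Consider coalitions of size $k\le N/2$. The main difficulty is that a new point changes the weights of all the others, so the dual solution does not respond monotonically. We remove the renormalization over a window of about $\sqrt k$ coalition sizes. This changes the centered values little on average, and it makes the dual solution monotone.

Monotonicity then yields two savings. About $\sqrt k$ new points can share one solve, and each solve needs only about a $1/\sqrt k$ fraction of the cost matrix. Together they save the factor $k$.

### 3.1 Removing the Renormalization

Regard training points as buyers and validation points as goods, with values $v_{lj}=1-c_{lj}$. Buyer $l$ takes at most $a_l$ units, and each good has supply $\lambda/M$. By LP duality, the maximum welfare is
$$F(a;\lambda)=\min_{p\ge0}\Big\{\frac\lambda M\sum_jp_j+\sum_la_l\,s_l(p)\Big\},\qquad s_l(p)=\max\Big\{0,\ \max_j\,(v_{lj}-p_j)\Big\}.\tag{2}$$
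We identify sets with their indicator vectors, and write $g_i(a;\lambda)=F(a+e_i;\lambda)-F(a;\lambda)$ for the marginal gain of $i$.

Optimal prices lie in $[0,1]$. Hence $F$ is nondecreasing and 1-Lipschitz in $\lambda$ and in each $a_l$. If $|T|=k$, then $F(T;k)=kU(T)$, because a partial plan can be completed without loss. So $F/k$ approximates $U$ near size $k$, and the next lemma transfers this approximation to the values. Throughout, $x^\circ$ denotes the vector $x$ minus its mean, and
$$n=k(N-k)/N.$$

**Lemma 3.** *Let $H$ and $G$ be games on $N$ players, and let $1\le R\le\min\{k,(N-k)/2\}$. Suppose $|G(S)-H(T)|\le\beta$ whenever $T\subseteq S$, $|T|=k$ and $|S|\le k+R$. For uniformly random nested sets $T\subseteq S$ of sizes $k$ and $m$, put*
$$\rho_m(i)=\frac{N(N-1)}{m(N-m)}\;\mathbb E\Big[\big(G(S)-H(T)\big)\Big(\mathbf 1_{i\in S}-\frac mN\Big)\Big].\tag{3}$$
*Then for $k\le m<k+R$,*
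$$\Delta_m[G]^\circ=b_m\,\sigma+\eta_m[G],\qquad \eta_m[G]=\frac{m\rho_m+(N-1-m)\rho_{m+1}}{N-1},\qquad\|\eta_m[G]\|\le\beta\sqrt{2/n}.$$
*Here $b_m\in[1-R/k,1]$, and the vector $\sigma$ depends only on $H$ and $k$. Its entries are bounded in absolute value by the largest change of $H$ when one element of a $k$-set is exchanged.*

### 3.2 Many Points in One Sparse Solve

The procedure below takes a base set $T$ of $k$ buyers, a disjoint pool $P$ of buyers, and integers $1\le K\le R\le\min\{k,|P|/2\}$.

1. Draw $r$ uniformly from $\{0,\dots,R-1\}$ and $\lambda$ uniformly from $\{k+1,\dots,k+R\}$. Let $S$ be $T$ together with $r$ uniformly random members of $P$.
2. Compute optimal prices $p^0$ for $F(S;\lambda)$.
3. For $l\in S$, let $J_l$ consist of the $D=\lfloor M/K\rfloor$ goods with the largest $v_{lj}-p^0_j$. Put
$$o_l=\max\Big\{0,\ \max_{j\notin J_l}(v_{lj}-p_j^0)\Big\},\qquad \hat s_l(p)=\max\Big\{o_l,\ \max_{j\in J_l}(v_{lj}-p_j)\Big\}.$$
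4. Order $P\setminus S$ at random and cut it into batches of $K$ points, the last possibly smaller.
5. For each batch $B$, draw independent weights $x_i$, $i\in B$, uniformly from $\{1/R,2/R,\dots,1\}$. Compute a minimizer $p$ of
$$\widehat F(x)=\min_{p\ge p^0}\Big\{\frac\lambda M\sum_jp_j+\sum_{l\in S}\hat s_l(p)+\sum_{i\in B}x_i\,s_i(p)\Big\},\tag{4}$$
and return $Y_i=s_i(p)\in[0,1]$ for each $i\in B$.

For $i\in P$, let $\mathbb E_i$ denote expectation when $r$ and $\lambda$ are uniform and the $r$ added points are drawn from $P\setminus\{i\}$.

**Proposition 4.** *For all values $v_{lj}\in[0,1]$ and every $i\in P$,*
$$\mathbb E_i\big|\,\mathbb E[Y_i\mid S,\lambda]-g_i(S;\lambda)\big|\le 4K/R.$$
*The procedure takes expected time $\widehat O\big(M(k+|P|+k|P|/K^2)\big)$.*

The fractional weights distinguish $Y_i$ from the calibrated gradient. A dual variable at weight $x_i$ is a derivative, and averaging over $x_i$ integrates it into a full marginal gain.

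## 4 Limits on Faster and Exact Valuation

The next result shows that the gradient can miss the values entirely, and that Theorem 1(a) is essentially optimal.

**Theorem 5.** *Let $M=2N$. There is a family of cost matrices with entries in $\{0,1\}$ with the following properties.*

*(a) For every $\zeta\in\{0,1\}^N$, some member has all its semivalues equal to $\zeta/M$. On every member, all calibrated gradients vanish in every coalition of at least two points.*

*(b) Any randomized algorithm with $\mathbb E\|\widehat\phi-\phi\|^2\le(6N)^{-2}$ on the family reads more than $N^2/4$ entries in expectation on some member.*

Just et al. (2023) use the gradient to predict the change in distance when a point is removed. Computing these changes exactly is as hard as all-pairs shortest paths (APSP).

**Theorem 6.** *Let $M=N\ge2$, and let $c$ be nonnegative with zero diagonal. Let $\operatorname{dist}$ be the shortest-path distance in the complete digraph with arc lengths $c_{lj}$. Then*
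$$W([N]\setminus\{t\})=\frac1{N(N-1)}\sum_l\operatorname{dist}(l,t).$$
*Consequently, suppose that for some $\delta>0$ the smallest LOO distance can be computed exactly in time $O(N^{3-\delta}\operatorname{polylog}C)$ for integer metric costs at most $C$. Then APSP has a truly subcubic algorithm.*

Under the APSP hypothesis, solving all $N$ problems from scratch is therefore essentially optimal for exact LOO values.

## 5 Related Work

Generic estimators of semivalues include stratified sampling (Maleki et al., 2013), group testing (Jia et al., 2019a), sample reuse (Wang & Jia, 2023) and leverage-score regression (Musco & Witter, 2025). At our accuracy, their guarantees call for at least order $N$ utility evaluations. We know of no earlier bound for the transport utility that is polynomially below $N^2M$.

The closest result in spirit is KNN-Shapley (Jia et al., 2019b), which is exact and nearly linear. It relies on the utility being a sum over validation points, whereas the marginal constraints of OT couple them. Tamine et al. (2026) analyze Shapley values asymptotically for smooth functions of kernel mean embeddings. Le et al. (2020) use LP sensitivity to speed up Shapley sampling in linear production games. SAVA (Kessler et al., 2025) and CAVA (Mai et al., 2026) extend LAVA while keeping gradient scores.

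Several of our tools are classical. That buyers in an assignment market are substitutes goes back to Shapley (1962), and the lattice comparison of minimizers to Topkis (1978). Leonard (1983) obtained exact marginal contributions from dual prices in integral assignment markets. That argument does not cover the fractional supplies arising here. Integrating a derivative in a player's weight is the idea of Aumann & Shapley (1974), and the least-squares view behind Lemma 3 follows Charnes et al. (1988). Our contribution is the randomized window together with the batched sparse market and its error bound.

## 6 Discussion and Outlook

For the transport utility, approximate Shapley and Banzhaf values have the same asymptotic cost as the calibrated gradient, up to subpolynomial factors at fixed root-mean-square accuracy.

Several limitations remain. **(1)** The almost-linear guarantee averages over points, so a small set, such as the most extreme outliers, may be estimated poorly. Theorem 1(b) covers every point but costs an extra $\sqrt N$, and we do not know whether this is necessary. **(2)** The results are theoretical. They use an almost-linear flow solver, the dependence on $\varepsilon$ is high, and we report no experiments. **(3)** Theorem 6 concerns exact LOO values and leaves their approximation open.

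## Appendix A: Full Proofs

### A.1 Conventions and Cited Results

**Solver.** A minimum-cost flow with $E$ arcs and integer data bounded by $C$ can be computed exactly, with high probability, in time $E^{1+o(1)}\log^2C$ (Chen et al., 2022). Shortest paths in the residual graph give optimal dual variables in near-linear time (Bernstein et al., 2022). These certify optimality, so we may repeat until the answer is correct. A market with $E$ buyer–good pairs is such a flow problem.

We round all values given to the solver to a common grid of mesh about $(NM/\varepsilon)^{-5}$. Utilities are 1-Lipschitz in the values and welfares are $O(N)$-Lipschitz, so the effect is absorbed in the errors below.

**Riemann sums.** Let $\psi$ be concave and 1-Lipschitz, with supergradients $\gamma_1,\dots,\gamma_R\in[0,1]$ at $a+h,\dots,a+Rh$. Each $h\gamma_r$ is at most the preceding increment of $\psi$ and at least the following one. Hence
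$$\psi(a+Rh)-\psi(a)-h\ \le\ h\sum_r\gamma_r\ \le\ \psi(a+Rh)-\psi(a).\tag{5}$$

### A.2 Proof of Lemma 3

For a function $A$ on $m$-sets, $1\le m<N$, and a uniform $m$-set $S$, define
$$\sigma_m[A](i)=\frac{N(N-1)}{m(N-m)}\;\mathbb E\big[A(S)(\mathbf 1_{i\in S}-m/N)\big].$$
This vector has mean zero. The prefactor is $1/\Pr(i\in S,\,j\notin S)$ for $j\ne i$, so
$$\sigma_m[A](i)-\sigma_m[A](j)=\mathbb E\,[A(S'+i)-A(S'+j)],\tag{6}$$
where $S'$ is a uniform $(m-1)$-set avoiding $i$ and $j$. Take $\sigma=\sigma_k[H]$. The bound on its entries follows from (6).

To compute $\Delta_m[G](i)-\Delta_m[G](j)$, condition on whether the coalition contains the other of the two points. This has probability $m/(N-1)$. In that case the difference is (6) at size $m$, and otherwise it is (6) at size $m+1$. Therefore
$$\Delta_m[G]^\circ=\frac{m\,\sigma_m[G]+(N-1-m)\,\sigma_{m+1}[G]}{N-1}.\tag{7}$$

Let $\bar H(S)$ be the mean of $H$ over the $k$-subsets of $S$. A random $k$-subset of $S'+i$ contains $i$ with probability $k/m$, so (6) gives $\sigma_m[\bar H]=(k/m)\sigma$. Also $\rho_m=\sigma_m[G-\bar H]$. Substituting $\sigma_m[G]=(k/m)\sigma+\rho_m$ into (7) gives the decomposition, with $b_m$ a convex combination of $k/m$ and $k/(m+1)$.

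Finally, put $\ell(S)=\sum_{i\in S}\rho_m(i)$. Since $\rho_m$ has mean zero, direct computation gives
$$\mathbb E[(G-\bar H)\,\ell]=\mathbb E[\ell^2]=\frac{m(N-m)}{N-1}\,\|\rho_m\|^2.$$
By Cauchy–Schwarz this quantity is at most $\beta^2$. For $k\le m\le k+R$ we have $m(N-m)/(N-1)\ge n/2$. Thus $\|\rho_m\|\le\beta\sqrt{2/n}$, and the same bound holds for $\eta_m[G]$. ∎

### A.3 Proof of Proposition 4

In Steps 1–3 we fix $S$ and $\lambda$, and omit $\lambda$ from the notation.

**Step 1: monotonicity.** Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. For all prices $p,q$,
$$s_l(p\wedge q)=\max\{s_l(p),s_l(q)\},\qquad s_l(p\vee q)\le\min\{s_l(p),s_l(q)\}.\tag{8}$$
Let $\Phi_a$ be the objective in (2). For $a\le a'$, (8) gives
$$\Phi_a(p\wedge q)+\Phi_{a'}(p\vee q)\le\Phi_a(p)+\Phi_{a'}(q).\tag{9}$$
This has two consequences.

- If $p$ is optimal for $a$ and $q$ is optimal for $a'$, then $p\vee q$ is optimal for $a'$. So every market $S+x$ with $x\ge0$ has optimal prices at least $p^0$.
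- Take $p$ optimal for $a+e_i$ and $q$ optimal for $a'$, and add $s_i(p\vee q)\le s_i(p)$ to (9). This gives $g_i(a')\le g_i(a)$.

In the variable $p-p^0$, problem (4) is itself a market, up to an additive constant. A buyer $l\in S$ has values $v_{lj}-p_j^0-o_l$ on $J_l$, and a buyer $i\in B$ has values $v_{ij}-p^0_j$. So $\hat g_i(x)=\widehat F(x+e_i)-\widehat F(x)$ is also nonincreasing in $x$.

For $p\ge p^0$ we have $\hat s_l(p)=\max\{o_l,s_l(p)\}$, and $\hat s_l(p^0)=s_l(p^0)$. In particular, $\widehat F(0)=F(S)$.

**Step 2: sparsifying cannot lower a gain.** Let $x$ be supported on $B\setminus\{i\}$, with $0\le x\le1$. Take $p$ optimal for $\widehat F(x+e_i)$, and take $q\ge p^0$ optimal for $F(S+x)$. For $l\in S$,
$$\hat s_l(p\wedge q)=\max\{\hat s_l(p),s_l(q)\},\qquad s_l(p\vee q)\le\min\{\hat s_l(p),s_l(q)\}.$$
Use $p\wedge q$ in $\widehat F(x)$ and $p\vee q$ in $F(S+x+e_i)$. Applying (8) to the buyers in $B$, we obtain
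$$\widehat F(x)+F(S+x+e_i)\le\widehat F(x+e_i)+F(S+x).$$
Together with Step 1, this gives
$$\hat g_i(x)\ge g_i(S+x)\ge g_i\big(S\cup (B\setminus\{i\})\big).\tag{10}$$

**Step 3: sparsifying raises a gain only if many prices move.** Take $q\ge p^0$ optimal for $F(S+i)$, and put $h=q-p^0$. Let $\tau$ be the $(D+1)$-st largest entry of $h$, or $0$ if $D=M$. Split the price increase at height $\tau$:
$$q'=p^0+(h-\tau)_+,\qquad q''=p^0+\min\{h,\tau\}.$$
Then $q'+q''=q+p^0$.

Fix $l\in S$, and write $A_0=s_l(p^0)$ and $A_1=s_l(q)$. By (8), $s_l(q'')=\max\{A_1,A_0-\tau\}$.

We claim that $o_l\le A_1+\tau$. This is clear if $o_l=0$. Otherwise $l$ has $D+1$ goods with $v_{lj}-p_j^0\ge o_l$. One of them has $h_j\le\tau$, which proves the claim.

Since $q'\ge q-\tau$, we also have $s_l(q')\le A_1+\tau$. Since $q'\ge p^0$, we have $\hat s_l(q')\le A_0$. Consequently
$$\hat s_l(q')+s_l(q'')\le\min\{A_0,A_1+\tau\}+\max\{A_1,A_0-\tau\}=A_0+A_1.$$

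Use $q'$ in $\widehat F(e_i)$ and $q''$ in $F(S)$, and note that $s_i(q')\le s_i(q)+\tau$. Summing over buyers gives $\widehat F(e_i)+F(S)\le F(S+i)+F(S)+\tau$. Since $D+1>M/K$, we conclude that
$$\hat g_i(x)\le\hat g_i(0)\le g_i(S)+\tau,\qquad \tau\le \frac KM\sum_j(q_j-p_j^0).\tag{11}$$

**Step 4: averaging.** There are three sources of error.

*The weight of $i$.* The output $Y_i$ is a supergradient of $\widehat F$ in the coordinate $x_i$. By (5) with step $1/R$, its mean over $x_i$ lies in $[\hat g_i(x)-1/R,\ \hat g_i(x)]$, where $x$ holds the other weights.

*The price movement.* The mean prices $\frac1M\sum_jq_j$ and $\frac1M\sum_jp^0_j$ are supergradients in $\lambda$ of $F(S+i;\lambda)$ and $F(S;\lambda)$. By (5) with step $1$, their difference, summed over the $R$ values of $\lambda$, is at most
$$g_i(S;k+R)-g_i(S;k)+1\le2.$$
This holds for any choice of optimal prices. Hence $\mathbb E_i\tau\le2K/R$.

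*The rest of the batch.* Let $\Gamma_r$ be the mean of $g_i(T\cup A;\lambda)$ over $\lambda$ and over the $r$-subsets $A$ of $P\setminus\{i\}$. By Step 1, $\Gamma_r$ is nonincreasing, and it lies in $[0,1]$. Given its size, $B\setminus\{i\}$ is a uniform subset of $P\setminus(S+i)$, with fewer than $K$ elements. Hence
$$\mathbb E_i\big[g_i(S)-g_i(S\cup (B\setminus\{i\}))\big]\le\frac1R\sum_{r=0}^{R-1}(\Gamma_r-\Gamma_{r+K})\le\frac KR.$$

By (10) and (11), the absolute error is at most the sum of these three nonnegative terms. Its expectation is at most $1/R+2K/R+K/R\le4K/R$.

**Running time.** Since $|S|\le2k$, computing $p^0$ and the lists takes $\widehat O(kM)$. There are at most $2|P|/K$ batches. Each is a market with at most $2kM/K+KM$ buyer–good pairs, where buyers with empty lists are omitted. ∎

### A.4 Proof of Theorem 1

Let $Q$ be an integer of order $1/\varepsilon$, with a sufficiently large constant, and put $\kappa_k=N/(N-k)$. For each $k$ we construct an estimator $X_k$ of $(k+1)\Delta_k[U]$ with three properties:

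- Each coordinate has second moment $O(1)$.
- The bias is $O(1/Q)$, in the norm $\|\cdot\|$ for (a) and in every coordinate for (b).
- The expected time is $\widehat O(\kappa_kQ^4NM)$ for (a) and $\widehat O(\kappa_kQ^2N^{3/2}M)$ for (b).

This suffices. Draw $k$ with probability $w_k/((k+1)L)$, and average $LX_k$ over $Q^2$ independent rounds. The bias is $O(L/Q)$, each coordinate has variance $O(L^2/Q^2)$, and $\mathbb E\kappa_k=\kappa$.

**The case $n<Q^4$.** Draw a uniform $k$-set $S$ and compute
$$\kappa_k\,\mathbf 1_{i\notin S}\,(k+1)\big(U(S+i)-U(S)\big)$$
exactly for all $i$. This is unbiased, and by (1) its second moment is at most $\kappa_k$. It takes time $\widehat O((N-k)(k+1)M)=\widehat O((n+1)NM)$. Average $\lceil\kappa_k\rceil$ independent copies. Both time bounds hold because $n\le\min\{Q^4,Q^2\sqrt N\}$.

**The case $n\ge Q^4$.** Set
$$K=\lfloor\sqrt n/Q^2\rfloor\ \text{ for (a)},\qquad K=\lfloor n^{1/4}/Q\rfloor\ \text{ for (b)},\qquad R=QK.$$
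In both cases $K\ge1$ and $R\le\sqrt n/Q$. Since $n\le\min\{k,N-k\}$, the size conditions of Lemma 3 and Proposition 4 hold.

Define $G(S)=\mathbb E_\lambda F(S;\lambda)/k$, with $\lambda$ uniform on $\{k+1,\dots,k+R\}$. Both $G$ and $U$ satisfy the hypothesis of Lemma 3 with $H=U$ and $\beta=2R/k$. The entries of $\sigma$ are at most $1/k$ in absolute value. With $m$ uniform on $\{k,\dots,k+R-1\}$, we obtain
$$\Delta_k[U]^\circ=\mathbb E_m\Delta_m[G]^\circ+\eta+O(R/k^2),\qquad \eta=\eta_k[U]-\mathbb E_m\eta_m[G].\tag{12}$$
The last term is bounded coordinatewise and is $O(1/(Qk))$.

*The main term.* Run the procedure with a uniform $k$-set $T$ and pool $[N]\setminus T$. Put
$$Z_i=\frac N{N-|S|}\,\mathbf 1_{i\notin S}\,Y_i.$$
Given $|S|=m$ and $i\notin S$, the set $S$ is a uniform $m$-subset of $[N]\setminus\{i\}$. So Proposition 4 gives
$$\big|\mathbb EZ_i-k\,\mathbb E_m\Delta_m[G](i)\big|\le4/Q\qquad\text{for every }i.$$
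Also $\mathbb EZ_i^2\le2\kappa_k$, and the mean of the entries of $Z$ lies in $[0,1]$.

Average $\lceil\kappa_k\rceil$ copies of $Z^\circ/k$. This estimates the first term on the right of (12) with coordinatewise bias $O(1/(Qk))$ and second moment $O(1/k^2)$. The time is $\widehat O(\kappa_kNM(1+n/K^2))$, as required in both cases.

*The mean.* To undo the centering, add one exact increment $U(T+j)-U(T)$ to every coordinate, where $T$ is a uniform $k$-set and $j\notin T$ is uniform. This increment is unbiased for the mean of $\Delta_k[U]$ and is bounded by (1).

*The residual in (a).* Lemma 3 gives $\|\eta\|=O(R/(k\sqrt n))=O(1/(Qk))$, so we omit $\eta$.

*The residual in (b).* We estimate $\eta$ without bias by sampling (3), drawing $m$ and $\lambda$ afresh for each sample. One sample has coordinatewise second moment
$$O\!\left(\frac{\beta^2N^2}{m(N-m)}\right)=O\!\left(\frac{R^2N}{k^2n}\right).$$
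The average of $\lceil R^2N/n\rceil$ samples therefore has variance $O(1/k^2)$. Its mean $\eta$ is $O(1/k)$ coordinatewise, by (12).

Each sample takes $\widehat O(kM)$, since the coordinates outside $S$ share a single update. The total is $\widehat O(\kappa_kR^2NM)$, and $R^2\le\sqrt N$.

Multiplying the sum of these estimates by $k+1$ gives $X_k$. ∎

### A.5 Proof of Theorem 2

**Reduction to one class.** Add a point to a coalition of size $k$ that contains $k'$ points of its class. The costs of those $k'$ rows change by at most $1/(k'+1)$. Together with (1), this bounds the increment of $U^{\rm cw}$ by $2/(k+1)$.

Treat each training class $\mathcal P$ separately, and let $N'=|\mathcal P|$. Draw $k$ as in A.4, and then a uniform $k$-set avoiding one fixed member of $\mathcal P$. Keep its part $S_0$ outside $\mathcal P$, and put $k'=k-|S_0|$. The law of $(S_0,k')$ does not depend on the fixed member. Hence, for the game $H(T)=U^{\rm cw}(S_0\cup T)$ on $\mathcal P$,
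$$\Delta_k[U^{\rm cw}](i)=\mathbb E\,\Delta_{k'}[H](i)\qquad(i\in\mathcal P).$$
It suffices to estimate $(k+1)\Delta_{k'}[H]$ with second moments $O(1)$ and root-mean-square bias $O(1/Q)$ over $\mathcal P$. Put
$$n'=\frac{k'(N'-k')}{N'},\quad \Lambda=VQ,\quad K=\Big\lfloor\frac{\sqrt{n'}}{Q\Lambda^2}\Big\rfloor,\quad R=\Lambda K,\quad R'=\Lambda R.$$
If $K=0$, use exact increments as in A.4. From now on assume $K\ge1$.

**The surrogate game.** For each validation class $z$, let $F_z(S;\lambda_z)$ be the market with buyers $S\subseteq\mathcal P$, the goods of class $z$, and values $1-d_{lj}$. Write $g_i^z$ for its marginal gains.

For $t\in\mathbb R_{\ge0}^V$, let $F(S;\lambda,t)$ be the market with buyers $S_0\cup S$ and all goods. Buyers in $S_0$ have their class-wise values, which do not depend on $S$. A buyer $l\in\mathcal P$ has values $(1-\alpha)(1-d_{lj})+\alpha t_{z_j}$.

Draw $\lambda-k$ and all $\lambda_z-k'$ uniformly from $\{1,\dots,R\}$, and draw $\xi$ uniformly from $[0,R'/k']^V$, all independently. Define
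$$t(S)_z=F_z(S;\lambda_z)/k'+\xi_z\in[0,3],\qquad G(S)=\mathbb E\,F(S;\lambda,t(S))/k.$$

Let $T\subseteq S$ with $|T|=k'$ and $|S|\le k'+R$. With $\theta_z=F_z(T;k')/k'$ we have $F(T;k,\theta)=kH(T)$ and $0\le t(S)_z-\theta_z\le3R'/k'$. Replacing $\theta$ by $t(S)$ changes the welfare by at most $3R'$. Adding the extra buyers and supply then changes it by at most $6R$.

So Lemma 3 applies on $\mathcal P$, at size $k'$, to both $G$ and $H$, with $\beta=9R'/k$. The entries of $\sigma$ are at most $4/k$ in absolute value. Since $R'\le\sqrt{n'}/Q$,
$$\big\|\Delta_{k'}[H]^\circ-\mathbb E_m\Delta_m[G]^\circ\big\|=O(1/(Qk)),\tag{13}$$
where the norm and the centering are over $\mathcal P$, and $m$ is uniform on $\{k',\dots,k'+R-1\}$.

**Its increments.** Fix $S$, a point $i\notin S$, and the supplies. Write $f(t)=F(S;\lambda,t)$, and let $g_i(t)$ be the gain of $i$ in this market. The function $f$ is convex and nondecreasing, and its partial derivatives sum to at most $|S|\le2k'$ wherever they exist.

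The vector $\delta=t(S+i)-t(S)$ has entries $g_i^z/k'\in[0,1/k']$ and does not depend on $\xi$. Translating $\xi$ by $u\delta$, for $0\le u\le1$, changes its law by at most $V/R'$ in total variation. With $t=t(S)$, it follows that
$$\begin{aligned}\mathbb E_\xi\big[F(S+i;\lambda,t+\delta)-f(t)\big]&=\mathbb E_\xi\Big[g_i(t+\delta)+\int_0^1\langle\nabla f(t+u\delta),\delta\rangle\,du\Big]\\&=\mathbb E_\xi\big[g_i(t)+\langle\nabla f(t),\delta\rangle\big]+O(V/R').\end{aligned}$$
Put $\omega_z=f(t+e_z/k')-f(t)\in[0,2]$. The same argument in one coordinate gives $\mathbb E_\xi \omega_z=\mathbb E_\xi\,\partial_zf(t)/k'+O(1/R')$. Hence
$$k\big(G(S+i)-G(S)\big)=\mathbb E\Big[g_i(t)+\sum_z\omega_z\,g_i^z\Big]+O(1/Q).\tag{14}$$

**The estimator.** Draw a uniform $k'$-subset $T$ of $\mathcal P$, and extend it to $S$ as in the procedure. Using this common $S$, run the procedure in each class market to obtain $Y_i^z$. Also run it in the market with parameter $t(S)$ and base set $S_0\cup T$ to obtain $Y_i$, rescaling the values by 3. The runs use independent internal randomness. Estimate (14) by $Y_i+\sum_z\omega_zY_i^z$.

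By Proposition 4, the class markets contribute a bias of at most $8VK/R=8/Q$.

The last market depends on $S$ through $t(S)$, so Proposition 4 does not apply to it directly. However, $t(S)-t(T)$ lies in $[0,R/k']^V$ and does not depend on $\xi$. Replacing $t(S)$ by $t(T)$ therefore changes the joint law of $(S,\lambda,t)$ by at most $VR/R'=1/Q$ in total variation. After this replacement, the market is fixed given $T$, $\xi$ and the $\lambda_z$. Proposition 4 then bounds its bias by $12K/R$.

The total bias is $O(1/Q)$. Now proceed as in A.4: reweight by $N'/(N'-|S|)$, center, add one exact increment, and average $\lceil N'/(N'-k')\rceil$ copies. Each raw estimate is $O(V)$, so averaging $V^2$ times as many copies makes the second moments $O(1)$. By (13), this is the required estimator.

**Running time.** If $K\ge1$, Proposition 4 and $K^2=\Omega(n'/(Q\Lambda^2)^2)$ bound the time of one copy by
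$$\widehat O\Big((VQ)^{O(1)}M\Big(N+\frac{N'(k+1)}{k'+1}\Big)\Big).$$
If $K=0$, one copy takes $\widehat O((N'-k')(k+1)M)$. This satisfies the same bound, because then $n'<(Q\Lambda^2)^2$.

For any set $A$ we have $\sum_{i\in A\cap\mathcal P}1/|A\cap\mathcal P|\le1$. Taking $A$ uniform of size $k+1$, and then of size $N-k$, gives
$$\mathbb E\frac1{k'+1}\le\frac N{(k+1)N'},\qquad \mathbb E\frac1{N'-k'}\le\frac N{(N-k)N'}.$$
Using $\frac{N'}{(k'+1)(N'-k')}\le\frac1{k'+1}+\frac1{N'-k'}$, we get
$$\mathbb E\Big[\frac{N'}{N'-k'}\Big(N+\frac{N'(k+1)}{k'+1}\Big)\Big]=O(\kappa_kN).$$
Summing over the classes and the $Q^2$ rounds completes the proof. ∎

### A.6 Proof of Theorem 5

For $\zeta\in\{0,1\}^N$ and an injection $\pi:[N]\to[M]$, set $c_{i,\pi(i)}=1-\zeta_i$, and let all other costs be $1$.

**(a)** Suppose each point of $S$ has mass at least $1/M$. Then every available zero-cost pair can carry the full mass of its column, so the transport cost is $1-\sum_{i\in S}\zeta_i/M$. Thus $U$ is additive, and every semivalue equals $\zeta/M$.

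Uniform masses are at least $2/M$, so the transport cost is constant near them on the simplex over $S$. All calibrated gradients therefore vanish.

**(b)** Draw $\zeta$ and $\pi$ uniformly. Fix $i$, and condition on the algorithm's coins and on $\zeta_l,\pi(l)$ for all $l\ne i$. Then $\pi(i)$ is uniform over $N+1$ columns.

Let $q_i$ be the number of entries of row $i$ read when $\zeta_i=0$. That run does not depend on $\pi(i)$. So with probability at least $1-q_i/N$, the run with $\zeta_i=1$ is identical. In that event, the squared error averaged over $\zeta_i$ is at least $1/(4M^2)$.

If the algorithm reads at most $N^2/4$ entries in expectation, then $\sum_i\mathbb Eq_i\le N^2/2$. Hence
$$\mathbb E\|\widehat\phi-\phi\|^2\ge\frac1{8M^2}>\frac1{(6N)^2}.\qquad∎$$

### A.7 Proof of Theorem 6

Remove row $t$ and multiply all masses by $N(N-1)$. Each remaining row supplies $N$ units, and each column needs $N-1$.

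Take a shortest-path tree directed toward $t$, and let $m_l$ be the number of vertices in the subtree of $l$. Let row $l$ send $m_l$ units to its parent's column and $N-m_l$ units to column $l$. A column $l\ne t$ then receives $(N-m_l)+(m_l-1)=N-1$ units, and column $t$ also receives $N-1$. This plan is feasible and costs $\sum_l\operatorname{dist}(l,t)$.

The row potentials $\operatorname{dist}(l,t)$ and the column potentials $-\operatorname{dist}(j,t)$ are dual feasible and attain the same value. This proves the identity.

Abboud et al. (2015) proved that computing the median value $\min_t\sum_l\operatorname{dist}(l,t)$ of an integer-weighted graph is equivalent to APSP under subcubic reductions. Give missing edges a length of $N$ times the largest weight. By the identity, the smallest LOO distance then determines the median value.

To make the costs metric, let $C_0$ be the largest entry. Add $C_0$ to every entry, and place distinct points on the same side at distance $C_0$. All nonzero distances lie in $[C_0,2C_0]$, so the triangle inequality holds. Every transport cost increases by exactly $C_0$. ∎
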